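# Marstrand's Projection Theorem and Sharp Bounds on Shrinkages in Pair-wise Distances under Principal Component Analysis (PCA)

Claude

*Autonomous unpublished manuscript*

## Abstract

A random projection onto $m$ dimensions shrinks a given distance below the fraction $\varepsilon$ with probability of order $\varepsilon^m$. The classical projection theorems rest on this estimate. They do not apply to PCA, whose subspace is chosen by the data. This paper proves the estimate for PCA. The data are fixed, subject to a general position condition, and only the weights of the observations, or only the units of the features, are varied. The results are as follows. 1) Principal subspaces form a transversal family, so shrinkages obey the $\varepsilon^m$ bound uniformly over all pairs. 2) For almost all weights or units, PCA maps a set of Hausdorff dimension $s$ onto a set of dimension $\min(s,m)$, and onto a set of positive volume if $s>m$. 3) For almost all weights or units, PCA leaves the Bayes error of every classification problem unchanged once $m$ exceeds the dimension of the data, however large the reconstruction error is. 4) These conclusions hold almost surely for ordinary, unweighted PCA of a large enough sample from an analytic manifold. 5) The estimate extends to kernel PCA with analytic kernels, although PCA can lose dimension on general data in Hilbert space.

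## 1 Introduction: A review of PCA and of projection theorems

Let $\mu$ be a probability distribution on $\mathbb R^n$ with finite second moments, for example the uniform distribution on a finite data set. Passing to its affine hull, we assume that its covariance matrix $C$ is positive definite. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $C$, with orthonormal eigenvectors $q_1,\dots,q_n$. Fix $1\le m<n$. Up to a translation, the truncated PCA map and its mean square reconstruction error are

$$Ax=(q_1\cdot x,\dots,q_m\cdot x),\qquad e=\sum_{k>m}\lambda_k. \tag{1}$$

Ibraheem [1] showed that $A$ is not injective, that it never increases a distance, and that the shrinkage of a distance is bounded by the reconstruction errors of its endpoints. That paper warned that points of different classes may be merged. Yet it reported no strong correlation between classification accuracy and either $e$ or the shrinkages. A bound by reconstruction errors says nothing about pairs that are closer than those errors. Such pairs decide whether classes merge and whether the fine structure of the data survives.

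For a uniformly random orthogonal projection $\Pi$ of rank $m$, these matters are settled by the estimate

$$\Pr\big(|\Pi v|\le\varepsilon|v|\big)\asymp\varepsilon^m\qquad(v\ne0,\ 0<\varepsilon<1). \tag{2}$$

It gives the dimension theorems of Marstrand, Kaufman and Mattila [2, 3, 4], the embedding theorems of [6, 7, 8], and the almost sure injectivity theorem of Barański, Gutman and Śpiewak [9].

None of these results says whether the principal subspace is one of the good subspaces. Paluš and Dvořák [10] documented distortions in attractors reconstructed by singular value decomposition, and Broomhead and Kirby [11] designed other projections in order to secure invertibility. Geometric guarantees for PCA, as in [12], keep enough components to make the reconstruction error small. Here $m$ is fixed and that error is arbitrary.

Some perturbation is necessary, since PCA can collapse symmetric data. We use either of two choices that are implicit in any application of PCA. Each gives maps $A_t$ indexed by an open set $\mathcal T\subset\mathbb R^p$.

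**(W) Weights of the observations.** Write $\hat x=(x,1)$, and let $\mathcal M$ be the span of the matrices $\hat x\hat x^T$ with $x\in\operatorname{supp}\mu$. Choose bounded measurable functions $h_1,\dots,h_p$ such that the matrices $\int h_i\hat x\hat x^T\,d\mu$ span $\mathcal M$. For a finite data set, take the indicators of its points. For bounded data, one may take the monomials of degree at most two, restricted to the support. Let $\mathcal T$ consist of the $t$ for which $1+\sum t_ih_i$ has a positive lower bound. Let $A_t$ be the PCA map of the normalized measure $(1+\sum t_ih_i)\mu$. We assume *one* of the following.

- **(W1)** The support contains affinely independent points $z_0,\dots,z_n$ such that any $m$ of them remain affinely independent after orthogonal projection onto the affine hull of $z_0,\dots,z_m$.
- **(W2)** The support is not contained in a union of two hyperplanes.

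Condition (W1) always holds when $m=1$. It also holds almost surely, within the affine hull of the sample, for any $N\ge m+2$ independent observations from a distribution that gives no mass to hyperplanes. Indeed, each new observation has only finitely many proper affine subspaces to avoid. Condition (W2) is the affine form of the complement property from phase retrieval [17].

**(U) Units of the features.** Let $\mathcal T=(0,\infty)^n$ and $D=\operatorname{diag}(\sqrt{t_i})$. The map $A_t$ rescales $x$ to $Dx$ and then applies the PCA map of the rescaled data, whose covariance is $DCD$. We assume the following.

- **(U1)** Some $m$ columns of $C$ form a matrix whose $m\times m$ minors are all nonzero.

These families can be very small. In (U) there are $n-1$ effective parameters, whereas the Grassmannian has dimension $m(n-m)$. Small families of projections can lose dimension for almost every parameter [13]. Positive results need special structure, such as that of the osculating spaces of a curve [14].

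We shall verify the transversality condition studied by Peres and Schlag [15]. The use of transversality in eigenvalue problems goes back to Uhlenbeck [16], and the deductions from transversality in Theorems 2 and 3 follow the classical arguments. The new step is to prove that principal subspaces are transversal, in all directions simultaneously.

## 2 Principal versus random projections: a theorem and its proof

When $\lambda_m>\lambda_{m+1}$, the map $A_t$ is determined up to an orthogonal transformation of $\mathbb R^m$. That ambiguity affects none of the statements below.

**Theorem 1.** *Consider family (W) under (W1) or (W2), or family (U) under (U1). There is a relatively closed null set $Z\subset\mathcal T$, outside which $\lambda_m>\lambda_{m+1}$, with the following property. For every compact $K\subset\mathcal T\setminus Z$, every $v\ne0$ and every $0<\varepsilon<1$, the set*

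$$\{t\in K:\ |A_tv|\le\varepsilon|v|\}$$

*can be covered by $O(\varepsilon^{m-p})$ balls of radius $\varepsilon$. In particular,*

$$\operatorname{vol}\{t\in K:\ |A_tv|\le\varepsilon|v|\}=O(\varepsilon^m). \tag{3}$$

*The constants are independent of $v$ and $\varepsilon$.*

The proof first establishes transversality at extreme weights, where the reconstruction error is nearly zero. It does so over the complex numbers, so that failure is described by analytic equations. It then joins almost every weighting to an extreme one by a path on which no eigenvalues cross.

We begin by putting the two families into one form.

In case (W), call the points $z$ of the support *sites*, and put $N_z=\hat z\hat z^T$. For a positive definite matrix $M=\begin{pmatrix}G&b\\ b^T&w\end{pmatrix}$ in $\mathcal M$, define its centre and scatter matrix by

$$c(M)=b/w,\qquad S(M)=G-bb^T/w.$$

The weighted covariance is a positive multiple of $S(M(t))$, where $M(t)=\int(1+\sum t_ih_i)N_x\,d\mu(x)$.

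In case (U), the sites are the columns $z_1,\dots,z_n$ of $C^{1/2}$. Put $N_z=zz^T$, let $\mathcal M$ be the span of these matrices, and set

$$c(M)=0,\qquad S(M)=M,\qquad M(t)=\sum_i t_iN_{z_i}.$$

In both cases, $t\mapsto M(t)$ is the restriction of an affine map onto $\mathcal M$. Let $\Omega$ be the open convex cone of positive definite members of $\mathcal M$. From now on, $\lambda_k$ and $q_k$ refer to $S=S(M)$. Let $\Omega'$ be the part of $\Omega$ where $\lambda_m>\lambda_{m+1}$. There the orthogonal projection $P=P(M)$ onto $V=\operatorname{span}(q_1,\dots,q_m)$ is real-analytic.

In case (W) we have $|A_tv|=|P(M(t))v|$. In case (U), the matrix $B=C^{1/2}D$ satisfies $B^TB=DCD$ and $BB^T=M(t)$. Its singular value decomposition shows that the coordinates of $A_tv$ are $\sqrt{\lambda_k}\,q_k\cdot C^{-1/2}v$. It is therefore enough, in both cases, to prove the theorem with $P(M(t))$ in place of $A_t$.

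Adding weight $s$ at a site $z$ is a rank-one update. With $y=z-c(M)$, direct calculation gives

$$S(M+sN_z)=S(M)+s\theta\,yy^T,\qquad z-c(M+sN_z)=\theta y, \tag{4}$$

where $\theta=w/(w+s)$ in case (W) and $\theta=1$ in case (U).

Extend the dot product bilinearly to complex vectors. Call $M\in\Omega'$ **regular** if there are no nonzero $\psi\in V_{\mathbb C}$ and $v\in V^\perp_{\mathbb C}$ such that

$$\psi\cdot dP_M(N)v=0\quad\text{for every }N\in\mathcal M. \tag{5}$$

Differentiating $PS=SP$ gives $q_k\cdot\dot P(\lambda_k-S)u=q_k\cdot\dot Su$ for $k\le m$ and $u\in V^\perp_{\mathbb C}$. Write $\psi=\sum_{k\le m}a_kq_k$, and let $u_k\in V_{\mathbb C}^\perp$ solve $(\lambda_k-S)u_k=v$. By (4), condition (5) is equivalent to

$$\sum_{k=1}^m a_k\,(q_k\cdot y)(u_k\cdot y)=0\quad\text{for every site }z,\text{ where }y=z-c(M). \tag{6}$$

**Lemma 1.** *The regular set is open and invariant under positive scaling. In each connected component of $\Omega'$, it is either empty or of full measure.*

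**Proof.** Scaling $M$ does not change $P$. In local analytic frames for $V$ and $V^\perp$, (5) is a finite system of bilinear equations with real-analytic coefficients. By elimination theory, the coefficient arrays for which such a system has a solution in $\mathbb{CP}^{m-1}\times\mathbb{CP}^{n-m-1}$ form an algebraic set. Thus the nonregular set is locally the common zero set of finitely many real-analytic functions. It is closed in $\Omega'$, and by the identity theorem so is its interior. In a component it is therefore either everything or a null set. ∎

**Lemma 2.** *Some finite sum $M_*=\sum_i s_iN_{z_i}$, with sites $z_i$ and weights $s_i>0$, is regular.*

**Proof.** Choose a finite list of sites, and some *landmarks* among them, as follows.

- Under (U1), take all the sites. The landmarks correspond to the $m$ given columns.
- Under (W1), take the $n+1$ given points. The landmarks are $z_0,\dots,z_m$.
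- Under (W2), take sites whose matrices $N_z$ span $\mathcal M$. The landmarks are any $m+1$ affinely independent ones.

In the last case the list is not contained in two hyperplanes, since a quadratic polynomial that vanishes on it vanishes on the whole support.

Give the landmarks fixed positive weights, and give the other listed sites weight $\delta$. As $\delta\to0$, the vectors $y_i=z_i-c$ converge to vectors $y_i^0$, and $S$ converges to a matrix of rank $m$. Let $E$ be its range and $P^0$ the orthogonal projection onto $E$. Then $P\to P^0$, the eigenvalues $\lambda_1,\dots,\lambda_m$ have positive limits, and

$$\sum_i s_i|(I-P)y_i|^2=\sum_{k>m}\lambda_k\longrightarrow0. \tag{7}$$

Suppose that regularity fails along a sequence $\delta\to0$. Take solutions of (6) with $|a|=1$ and $v\ne0$. Along a subsequence, $\sum_k a_kq_k/\lambda_k$ converges to a nonzero vector $\psi^0\in E_{\mathbb C}$.

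Under (W2), normalize $|v|=1$ and pass to a subsequence with $v\to v^0$. By (7), $\lambda_ku_k\to v^0$. Hence (6) gives $(\psi^0\cdot y_i^0)(v^0\cdot y_i^0)=0$ for every $i$. The real zeros of a nonzero complex linear form lie in a real hyperplane. So the list lies in two hyperplanes, a contradiction.

In the other two cases we may assume that

$$\text{any $m$ of the vectors }P^0y_i^0\text{ are linearly independent.} \tag{8}$$

Under (U1) this holds because their inner products with the landmarks are the entries of the given columns of $C$. Under (W1), choose the landmark weights so that their mean avoids the finitely many $(m-1)$-dimensional flats spanned by $m$ projected sites.

Define vectors indexed by the listed sites:

$$\omega_i=s_i(y_i\cdot v),\qquad \omega_i^{(k)}=s_i(y_i\cdot u_k).$$

Since $\sum_i\omega_iy_i=Sv\ne0$, we can scale $v$ so that $|\omega|=1$. The vector $Su_k=\sum_j\omega_j^{(k)}y_j$ belongs to $V^\perp_{\mathbb C}$. Therefore

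$$\lambda_k\omega_i^{(k)}-\omega_i=s_i\,y_i\cdot Su_k=s_i\big((I-P)y_i\big)\cdot\sum_j\omega_j^{(k)}y_j.$$

The weights and the vectors $y_j$ are bounded. By (7), the right side is thus $o(|\omega^{(k)}|)$. It follows that $\omega^{(k)}=\omega/\lambda_k+o(1)$.

Pass to a subsequence with $\omega\to\omega^0\ne0$. Multiplying (6) by $s_i$, and also using $PSv=0$, we obtain in the limit

$$(\psi^0\cdot y_i^0)\,\omega_i^0=0\quad\text{for all }i,\qquad \sum_i\omega_i^0P^0y_i^0=0.$$

By (8), the second equation forces $\omega^0$ to have more than $m$ nonzero entries. The first equation then makes $\psi^0$ orthogonal to a real basis of $E$. Hence $\psi^0=0$, a contradiction. ∎

A vector $y$ is *cyclic* for $S$ if $y,Sy,\dots,S^{n-1}y$ span $\mathbb R^n$. A symmetric matrix with a cyclic vector has simple eigenvalues.

**Lemma 3.** *For each site $z$, the vector $z-c(M)$ is cyclic for $S(M)$ for almost every $M\in\Omega$.*

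**Proof.** Cyclicity is the nonvanishing of a determinant that is analytic on the connected set $\Omega$. So one example suffices.

In case (W), complete $z_1=z$ to an affine basis $z_1,\dots,z_r$ of sites, with $r=n+1$. In case (U), list all $r=n$ sites with $z_1=z$. A vector $f\in\mathbb R^r$ lists the values at these sites of a unique function that is affine in case (W) and linear in case (U). Let $L$ be the symmetric matrix for which $f^TLf$ is the squared length of its gradient.

No reordering makes $L$ block diagonal. In case (W), its kernel consists exactly of the constant vectors, whereas a block decomposition would put the indicator of a block in the kernel. In case (U), $L=C^{-1}$. If $C$ were block diagonal, some index $k$ of a chosen column and some unchosen index $j$ would lie in different blocks. Replacing row $k$ by row $j$ in the principal submatrix of the chosen columns would give a zero minor, contrary to (U1).

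It follows that

$$\Delta(s)=\det(L-\operatorname{diag}s)$$

is irreducible over $\mathbb C$. Indeed, it has degree one in each variable, so two nonconstant factors would involve complementary sets of variables. Take $i$ in one set and $j$ in the other. The coefficient of $\prod_{l\ne i,j}s_l$ is

$$\pm\big((L_{ii}-s_i)(L_{jj}-s_j)-L_{ij}^2\big).$$

This must be a polynomial in $s_i$ times a polynomial in $s_j$, which forces $L_{ij}=0$. Then $L$ would be block diagonal.

Let $\Delta_1$ be the principal minor of $L-\operatorname{diag}s$ obtained by deleting index $1$. It is a nonzero polynomial of smaller degree. The common zeros of $\Delta$ and $\Delta_1$ therefore have dimension at most $r-2$. Choose $s\in(0,\infty)^r$ so that no positive multiple of $s$ is a common zero, and put $M=\sum s_iN_{z_i}$.

If $z_1-c$ were not cyclic, it would be orthogonal to an eigenvector $q$ of $S$, with some eigenvalue $\lambda>0$. The vector $f_i=q\cdot(z_i-c)$ would be nonzero, with $f_1=0$. For any function $g$ of the above kind,

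$$\lambda\,g^TLf=\nabla g\cdot Sq=\sum_i s_ig_if_i,$$

where in case (W) we use $\sum s_if_i=0$. Thus $(L-\operatorname{diag}(s/\lambda))f=0$. Since $f_1=0$, both $\Delta$ and $\Delta_1$ vanish at $s/\lambda$, a contradiction. ∎

**Proof of Theorem 1.** By Lemma 3, $\Omega'$ has full measure in $\Omega$. Write the matrix of Lemma 2 as $M_*=\sum_{i=1}^{\ell}s_iN_{z_i}$. For $M\in\Omega$ and a positive integer $R$, consider the polygonal path with vertices

$$M_{R,j}=M+R\sum_{i<j}s_iN_{z_i},\qquad 1\le j\le\ell+1.$$

By Lemma 3, almost every $M$ has the following property: for all $R$ and all $j\le\ell$, the vector $z_j-c(M_{R,j})$ is cyclic for $S(M_{R,j})$.

Adding a multiple of $yy^T$ to $S$ does not change the span of $y,Sy,S^2y,\dots$. By (4), the scatter matrix therefore has a cyclic vector at every point of the path. So the path lies in $\Omega'$. Its endpoint is $R(M_*+M/R)$, which is regular for large $R$ by Lemmas 1 and 2.

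Every component of $\Omega'$ is open, so it contains such an $M$, and hence a regular point. By Lemma 1, almost every point of $\Omega$ is regular. Let $Z$ be the set of $t$ for which $M(t)$ is not a regular point of $\Omega'$. It is relatively closed and null.

It remains to prove the covering estimate. By compactness, it suffices to work near a point $(t_0,v_0)\in K\times S^{n-1}$, and to take $\varepsilon$ small. If $P(M(t_0))v_0\ne0$, the set to be covered is locally empty. Otherwise, let the columns of $Q_0$ be an orthonormal basis of $V$ at $t_0$, and put

$$F(t,v)=Q_0^TP(M(t))v\in\mathbb R^m.$$

Regularity implies that $\partial_tF(t_0,v_0)$ is onto. Split $t=(t',t'')$ so that the derivative in the $m$ coordinates $t'$ is invertible. On a small box about $t_0$, uniformly for $v$ near $v_0$, the map $F$ is Lipschitz and satisfies

$$|F(t',t'',v)-F(s',t'',v)|\ge\gamma|t'-s'|$$

for some $\gamma>0$. Divide the range of $t''$ into $O(\varepsilon^{m-p})$ cubes of side $\varepsilon$. Over each cube, the set $\{|F|\le\varepsilon\}$ has diameter $O(\varepsilon)$. Since $|F|\le|Pv|$, the estimate follows. ∎

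Some comments on Theorem 1 are in order.

The exponent $m$ cannot be improved for any family of rank-$m$ projections. The average of the left side of (3) over unit vectors $v$ is of order $\varepsilon^m\operatorname{vol}K$, by (2).

The perturbation costs almost nothing. If all weights lie between $1-\eta$ and $1+\eta$, the optimal flat for the weighted data has reconstruction error at most $e(1+\eta)/(1-\eta)$ on the original data.

The number of parameters in (U) is often the least possible. A transversal family with $p$ effective parameters gives a bilinear map $\mathbb R^m\times\mathbb R^{n-m}\to\mathbb R^p$ without nontrivial zeros. Hopf's theorem [18] forces $p\ge n-1$ whenever $\binom{n-2}{m-1}$ is odd.

## 3 Connections between shrinkages, dimension and classification accuracy

Throughout this section, $A_t$ is a family covered by Theorem 1. The set $X$ may be the support of the training distribution or any other fixed set of test points. We write $\dim$ for Hausdorff dimension.

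We use three facts from [5, Chapters 2 and 8].

- A Borel set of dimension greater than $\alpha$ carries a compactly supported probability measure $\nu$ with $\nu(B(x,r))=O(r^\alpha)$ and with finite energy $I_\alpha(\nu)=\iint|x-y|^{-\alpha}\,d\nu\,d\nu$.
- A set carrying a probability measure of finite $\alpha$-energy has dimension at least $\alpha$.
- A finite measure $\nu$ on $\mathbb R^m$ is absolutely continuous if $\liminf_{r\to0}r^{-m}\nu(B(x,r))<\infty$ for $\nu$-almost every $x$.

**Theorem 2.** *Let $X\subset\mathbb R^n$ be a Borel set of dimension $s$. For almost every $t$,*

$$\dim A_tX=\min(s,m).$$

*If $s>m$, then $A_tX$ has positive $m$-dimensional volume for almost every $t$. Moreover, for $0<\sigma\le\min(s,m)$,*

$$\dim\{t\in\mathcal T\setminus Z:\ \dim A_tX<\sigma\}\le p-m+\sigma.$$

**Proof.** Countably many compact sets $K$ cover $\mathcal T\setminus Z$, so fix one. Let $0<\alpha<\min(s,m)$, and choose $\nu$ on $X$ with $I_\alpha(\nu)<\infty$. Consider the Borel set

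$$E_\alpha=\Big\{t\in K:\ \iint|A_t(x-y)|^{-\alpha}\,d\nu\,d\nu=\infty\Big\}.$$

For $t\in K\setminus E_\alpha$ we have $\dim A_tX\ge\alpha$.

Suppose that $\dim E_\alpha>\beta>p-m+\alpha$. Choose a probability measure $\pi$ on $E_\alpha$ giving mass $O(r^\beta)$ to balls of radius $r$. Theorem 1 gives

$$\pi\{t:|A_tv|\le\varepsilon|v|\}=O(\varepsilon^{m-p+\beta}).$$

The exponent exceeds $\alpha$, so $\int|A_tv|^{-\alpha}\,d\pi(t)=O(|v|^{-\alpha})$. By Fubini's theorem this contradicts the definition of $E_\alpha$. Hence $\dim E_\alpha\le p-m+\alpha<p$. Taking a union over rational $\alpha$ proves the exceptional set estimate and the lower bound on $\dim A_tX$. The upper bound holds for every linear map into $\mathbb R^m$.

If $s>m$, choose $\nu$ on $X$ with $I_m(\nu)<\infty$, and let $\nu_t$ be its image under $A_t$. Fatou's lemma and (3) give

$$\int_K\int\liminf_{r\to0}\frac{\nu_t(B(A_tx,r))}{r^m}\,d\nu(x)\,dt=O(I_m(\nu)).$$

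Thus $\nu_t$ is absolutely continuous for almost every $t$, and $A_tX$ has positive volume. ∎

The next theorem concerns the merging of points, which is the danger raised in [1].

**Theorem 3.**

*(a) Let $X$ be compact, with upper box dimension $d<m/2$, and let $0<\alpha<1-2d/m$. For almost every $t$ there is $\gamma>0$ such that*

$$|A_tx-A_ty|\ge\gamma|x-y|^{1/\alpha}\qquad\text{for all }x,y\in X.$$

*(b) Let $\nu$ be a probability measure carried by a Borel set $X$ of $m$-dimensional Hausdorff measure zero. For almost every $t$, the map $A_t$ is injective on a Borel set of full $\nu$-measure. For these $t$, every classification problem with feature distribution $\nu$ has the same Bayes error before and after $A_t$ is applied.*

**Proof.** Again fix $K$.

(a) Choose $\beta$ with $2d<\beta<(1-\alpha)m$. For small $r=2^{-j}$, the set $X-X$ has an $r$-net of size $O(r^{-\beta})$. Suppose some $v\in X-X$ has $|v|\ge r^\alpha$ and $|A_tv|\le r$. A nearby net point $v'$ then has $|v'|\ge r^\alpha/2$ and $|A_tv'|=O(r)$.

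By (3), the set of such $t\in K$ has volume $O(r^{(1-\alpha)m-\beta})$, which is summable over $j$. By the Borel–Cantelli lemma, for almost every $t$ and all sufficiently small dyadic $r$, the inequality $|A_tv|\le r$ implies $|v|<r^\alpha$. Since $X$ is bounded, the assertion follows.

(b) By inner regularity we may assume that $X$ is a countable union of compact sets. Fix $x\in X$ and $\delta>0$. Cover $\{y\in X:|y-x|\ge\delta\}$ by balls centred in that set, with radii $r_i$ and with $\sum r_i^m$ arbitrarily small.

If $A_tx=A_ty$ for some $y$ in the $i$th ball, its centre $y_i$ satisfies $|A_t(x-y_i)|=O(r_i)$. By (3), all such $t$ together have volume $O(\delta^{-m}\sum r_i^m)$. Letting $\delta\to0$ along a sequence, we find that almost no $t$ merges $x$ with another point of $X$.

The set of pairs $(t,x)$ for which a merger occurs is a countable union of compact sets. Fubini's theorem therefore gives the asserted injectivity. An injective Borel map on a Borel subset of $\mathbb R^n$ has a Borel image and a Borel inverse. So every classifier based on $x$ agrees $\nu$-almost everywhere with one based on $A_tx$. The converse is immediate. ∎

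Part (b) agrees with the experimental finding of [1] that reconstruction error is a poor guide to accuracy. Consider the curve

$$(\cos\vartheta,\sin\vartheta,\dots,\cos k\vartheta,\sin k\vartheta),\qquad k\ge2,$$

with $\vartheta$ uniform. Two components retain only the fraction $1/k$ of its variance. Yet for almost all weights they lose no Bayes accuracy, whatever the labels are. In contrast, the surface of a very flat ellipsoid in $\mathbb R^{m+1}$ has reconstruction error close to zero, while every $A_t$ is two-to-one almost everywhere on it. This also shows that "measure zero" in (b) cannot be replaced by "finite measure".

For data on a manifold, ordinary sampling already supplies enough randomness.

**Theorem 4.** *Let $Y\subset\mathbb R^n$ be a connected real-analytic submanifold of dimension $d$, not contained in a hyperplane. Let $\mu$ have a density on $Y$. Apply unweighted PCA to $N\ge n(n+3)/2$ independent observations from $\mu$. For each fixed test set or test measure, the almost-everywhere conclusions of Theorems 2 and 3 hold with probability one. In particular, if $m>d$, this PCA map almost surely preserves the Bayes error of every classification problem with feature distribution $\mu$.*

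**Proof.** An analytic function that vanishes on a subset of $Y$ of positive volume vanishes on $Y$. Hence (W2) holds, and $\mathcal M$ is spanned by the $N_x$ with $x\in Y$. The preceding proofs apply with $M\in\Omega$ itself as the parameter, and in that form they use only the support of $\mu$.

Multiplying the sample moment matrix by an independent uniform number $\rho\in(1,2)$ does not change PCA. It thus suffices to prove that

$$M=\rho\sum_{i=1}^N N_{x_i}$$

has an absolutely continuous distribution on $\mathcal M$. This matrix is almost surely positive definite, since $N\ge n+1$ and hyperplanes are $\mu$-null.

A linear functional on $\mathcal M$ that annihilates every derivative of $x\mapsto N_x$ along $Y$ is constant on these matrices, because $Y$ is connected. It is therefore a multiple of the corner entry $w$. So these derivatives span the hyperplane $\{w=0\}$ of $\mathcal M$, whose dimension is at most $n(n+3)/2$.

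We can consequently choose $x_1,\dots,x_N$ so that the differential of $(\rho,x_1,\dots,x_N)\mapsto M$ is onto. By analyticity it is onto almost everywhere. Preimages of null sets under a submersion are null, which proves the claim. ∎

## 4 Finite versus infinite dimensions: kernel PCA

Kernel PCA is PCA in a Hilbert space $H$. There, some assumption on the data is needed, as the following example shows.

Take orthonormal vectors $e_u$ indexed by finite binary words, and fix $0<\rho<1$. Let $X$ consist of the points $\sum_{j\ge1}\rho^je_{b_1\dots b_j}$, with the coin-tossing measure $\mu$. Its dimension is $s=\log2/\log(1/\rho)$. For any bounded weight, every principal direction has the form $\int z\,g(z)\,d\mu(z)$ with $g$ bounded.

If $x$ and $y$ share their first $j$ digits, then $(x-y)\cdot z$ is $O(\rho^{2j})$, and it vanishes outside a set of measure $2^{-j}$. Thus $|Ax-Ay|=O((\rho^2/2)^j)$. It follows that $\dim AX\le s/(s+2)$, for every $m$ and every bounded weight.

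Analytic feature maps do not behave in this way. Let $\kappa$ be a real-analytic injective immersion of a real-analytic manifold into an infinite-dimensional separable Hilbert space $H$. Let $X$ be the image of a compact set, and let $\mu$ be a probability measure on $X$ that gives no mass to closed hyperplanes. An example is the Gaussian kernel on a Euclidean space, with any compactly supported distribution that gives no mass to zero sets of nonzero analytic functions.

**Theorem 5.** *In this setting, the following hold.*

*(a) Almost surely, for all large $N$, the weighted PCA maps of $N$ independent observations satisfy the estimates of Theorem 1 for all nonzero $v\in X-X$.*

*(b) An open dense set of positive continuous weights $w$ on $X$ has the following property. For some continuous $h_1,\dots,h_p$, the PCA maps of $(w+\sum t_ih_i)\mu$ satisfy the same estimates, for $t$ in a ball about $0$.*

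*In both cases, Theorems 2 and 3 hold for subsets of $X$ and measures on $X$.*

The passage from samples to distributions uses one lemma.

**Lemma 4.** *Let $J:\mathcal W\to\mathcal M$ be a bounded linear map of Banach spaces, with dense image and $\mathcal M$ separable. Consider a family of real-analytic functions on an open set $O\subset\mathcal M\times\mathbb R^r$. Let $\mathcal D$ be the projection to $\mathcal M$ of their common zero set. If $W\subset J^{-1}(\mathcal D)$ is nonmeagre, then $Jw$ is an interior point of $\mathcal D$ for some $w\in W$.*

**Proof.** We use induction on $r$. By passing to a member of a countable cover, assume that $O$ is a product of balls. If all the functions vanish identically, we are done. Otherwise choose one, $f$, that does not.

The $M$ with $f(M,\cdot)\equiv0$ lie in the zero set of a nonzero analytic function. The preimage of that set under $J$ is nowhere dense, by the identity theorem and the density of the image. For $r=0$ this contradicts the assumption on $W$.

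At every other zero of $f$, some derivative of $f$ in the last $r$ variables, possibly of order zero, vanishes and has nonzero gradient in those variables. By the implicit function theorem, these zeros are covered by countably many analytic graphs over open subsets of $\mathcal M\times\mathbb R^{r-1}$. One graph accounts for a nonmeagre part of $W$. Restrict the functions to it and apply the induction hypothesis. ∎

**Proof of Theorem 5.** Every nonzero vector of $X-X$ is a multiple of some $v(\xi)$, where $\xi$ ranges over finitely many compact boxes and $v$ is analytic and nonzero near each box. Away from the diagonal, use $\kappa(a)-\kappa(b)$. Near the diagonal, work in a chart and use $\int_0^1d\kappa(a+s\rho u)u\,ds$ with $|u|=1$. Fix slightly larger compact boxes on which $v$ remains analytic and nonzero.

(a) Let $\Pi_N$ be the orthogonal projection onto the span of the differences of the sample. Almost surely the sample is dense in the support, whose closed affine hull is $H$. Thus $\Pi_N\to I$ uniformly on compact sets. For large $N$ we have $|\Pi_Nv(\xi)|\ge|v(\xi)|/2$ on the larger boxes. The sample satisfies (W1) in its affine hull, and $A_t=A_t\Pi_N$. Theorem 1 now applies.

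(b) Let $\mathcal M$ be the operator-norm closed span of the $N_x$ with $x\in\operatorname{supp}\mu$. The map $Jh=\int hN_x\,d\mu$ on $C(X)$ has dense image, as one sees using bump functions.

The positive weights for which $\lambda_m>\lambda_{m+1}$ form an open dense set. Indeed, suppose that $q,q'$ are orthonormal eigenvectors for the positive eigenvalue $\lambda_m$, and perturb the weight in the direction

$$h(x)=\big(q\cdot(x-c)\big)\big(q'\cdot(x-c)\big).$$

Then $q\cdot\dot Sq'=\int h^2d\mu>0$, so the eigenvalue splits. Finitely many arbitrarily small perturbations make $\lambda_m$ simple.

Work near a weight with this gap, and let $Q_0$ be an orthonormal frame for its principal subspace. Call $M$ *degenerate at* $(\xi,a)$, where $0\ne a\in\mathbb R^m$, if

$$P(M)v(\xi)=0,\qquad (Q_0a)\cdot dP_M(N)v(\xi)=0\quad\text{for all }N\in\mathcal M. \tag{9}$$

These are analytic equations in $(M,\xi,a)$.

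For each nearby positive weight $w$, the law of large numbers gives $N^{-1}\sum w(x_i)N_{x_i}\to Jw$. An arbitrarily small change of the sample weights makes this matrix regular within the affine hull of the sample. For large $N$, it is then degenerate at no $(\xi,a)$ with $\xi$ in the larger boxes. Otherwise $\psi=PQ_0a\ne0$ and $\Pi_Nv(\xi)\ne0$ would solve (5).

Apply Lemma 4 with $\xi$ in the interior of a larger box. We have just shown that no such $Jw$ is an interior point of $\mathcal D$. So the nearby weights that are degenerate somewhere on the original boxes form a meagre set. That set is closed by compactness, since we may take $|a|=1$. Hence it is nowhere dense.

For any remaining weight, compactness and the density of the image of $J$ give finitely many $h_i$ such that the derivative of $Q_0^TPv(\xi)$ in $t$ is onto at $t=0$ whenever $Pv(\xi)=0$. The last paragraph of the proof of Theorem 1 gives the covering estimate on a small ball.

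Finally, $X$ is bi-Lipschitz equivalent to a compact subset of a Euclidean space. The proofs of Theorems 2 and 3 use the estimates only for $v\in X-X$, so they apply unchanged. ∎

## 5 Conclusion

Three properties of random projections have been established for principal subspaces of data in general position. 1) As the weights or units vary, the shrinkage of every distance obeys the sharp $\varepsilon^m$ bound. 2) For almost all weights or units, PCA satisfies the Marstrand–Mattila projection theorem. 3) For almost all weights or units, it loses no Bayes accuracy once $m$ exceeds the dimension of the data. None of these statements requires a small reconstruction error. Versions of them hold for unweighted PCA of samples from analytic manifolds and for kernel PCA.

The constants depend on the data and have not been estimated. Some hypothesis is necessary in family (U), since for diagonal $C$ the kernel of $A_t$ is locally constant. It remains open whether (U1) can be weakened to the requirement that no reordering makes $C$ block diagonal, and whether family (W) needs any general position hypothesis.

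## References

[1] A. O. Ibraheem, Correlation of data reconstruction error and shrinkages in pair-wise distances under principal component analysis (PCA), arXiv:1412.6752 (2014).

[2] J. M. Marstrand, Some fundamental geometrical properties of plane sets of fractional dimensions, *Proc. London Math. Soc.* 4 (1954).

[3] R. Kaufman, On Hausdorff dimension of projections, *Mathematika* 15 (1968).

[4] P. Mattila, Hausdorff dimension, orthogonal projections and intersections with planes, *Ann. Acad. Sci. Fenn. Ser. A I Math.* 1 (1975).

[5] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.

[6] R. Mañé, On the dimension of the compact invariant sets of certain non-linear maps, *Lecture Notes in Math.* 898, Springer, 1981.

[7] T. Sauer, J. A. Yorke and M. Casdagli, Embedology, *J. Stat. Phys.* 65 (1991).

[8] B. R. Hunt and V. Yu. Kaloshin, Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces, *Nonlinearity* 12 (1999).

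[9] K. Barański, Y. Gutman and A. Śpiewak, A probabilistic Takens theorem, *Nonlinearity* 33 (2020).

[10] M. Paluš and I. Dvořák, Singular-value decomposition in attractor reconstruction: pitfalls and precautions, *Physica D* 55 (1992).

[11] D. S. Broomhead and M. Kirby, A new approach to dimensionality reduction: theory and algorithms, *SIAM J. Appl. Math.* 60 (2000).

[12] C. Fefferman, S. Ivanov, M. Lassas and H. Narayanan, Fitting a manifold to data in the presence of large noise, arXiv:2312.10598 (2023).

[13] E. Järvenpää, M. Järvenpää and T. Keleti, Hausdorff dimension and non-degenerate families of projections, *J. Geom. Anal.* 24 (2014).

[14] S. Gan, S. Guo and H. Wang, A restricted projection problem for fractal sets in $\mathbb R^n$, *Camb. J. Math.* 12 (2024).

[15] Y. Peres and W. Schlag, Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions, *Duke Math. J.* 102 (2000).

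[16] K. Uhlenbeck, Generic properties of eigenfunctions, *Amer. J. Math.* 98 (1976).

[17] R. Balan, P. Casazza and D. Edidin, On signal reconstruction without phase, *Appl. Comput. Harmon. Anal.* 20 (2006).

[18] H. Hopf, Ein topologischer Beitrag zur reellen Algebra, *Comment. Math. Helv.* 13 (1940/41).
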